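\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Harmonic Amplitudes of Deep Sinusoidal Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sinusoidal network is a sum of harmonics indexed by integer vectors $\bk$. With one hidden layer, Novello expressed the amplitudes through products of Bessel functions. With $L\ge2$ hidden layers, each amplitude is an infinite oscillating series. We determine its size. The coefficient of the harmonic $\bk$, of order $q=\sum|k_j|$, has modulus
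$\mu_\bk\,\big(2\log_{L-1}(q/\log q)+O(1)\big)^{-q}$.
Here $\log_{L-1}$ is the iterated logarithm, and $\mu_\bk$ is an explicit maximum over the convex hull of the rows of the first hidden matrix and their negatives.

The upper estimate holds for every network, with constants independent of the widths. The lower estimate holds in probability for any parameter distribution with a density. For three or more hidden layers of equal width, it holds for almost every network at all high-order harmonics simultaneously. As applications, we find the asymptotic number of sinusoids needed to replace a deep network and the decay rate of the Fourier coefficients of periodic networks.
\end{abstract}
\maketitle

\section{Introduction}

A \textit{neural field} stores a signal, such as an image or a distance function, in the weights of a network that takes coordinates as input. Networks with sine activations~\cite{siren} are a standard choice. To understand what they represent, one needs to know which frequencies they contain and how strong each one is.

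We consider a \textit{sinusoidal network} with $n=n_0$ \textit{input neurons} $\sin(\omega_jx+\varphi_j)$ and $L$ \textit{hidden layers} of widths $n_1,\dots,n_L$. For $\theta\in\T^n=(\R/2\pi\Z)^n$, put
\begin{equation}\label{e-layers}
u^0=\theta,\qquad u^l=W^l\sin(u^{l-1})+b^l\quad(1\le l\le L),\qquad F(\theta)=\ip{c}{\sin(u^L)},
\end{equation}
where $W^l\in\R^{n_l\times n_{l-1}}$, $b^l\in\R^{n_l}$ and $c\in\R^{n_L}$. The network is $f(x)=F(\omega x+\varphi)+d$. A single \textit{neuron of depth $L$} is the case $n_L=1$, $c=1$, $d=0$. We take $x\in\R$, although the dimension of $x$ plays no role before Section~\ref{s-applications}. Throughout, $|\cdot|$ denotes the $\ell^1$ norm of a vector, and $\log_r$ is the $r$-fold iterated natural logarithm.

The main theorem of Novello~\cite{novello} expands a neuron of depth one:
\begin{equation}\label{e-novello}
\sin\big(\ip{a}{\sin\theta}+b\big)=\sum_{\bk\in\Z^n}J_\bk(a)\sin\big(\ip{\bk}{\theta}+b\big),
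\qquad J_\bk(a)=\prod_jJ_{k_j}(a_j),
\end{equation}
where the $J_r$ are the Bessel functions of the first kind. This identifies both the \textit{frequencies} $\ip{\bk}{\omega}$ and their \textit{amplitudes}.

The statement about frequencies is known at every depth; see~\cite{yuce,paz,tuner,cho}. Less is known about amplitudes. Novello et al.~\cite{tuner} extended \eqref{e-novello} to deep networks. In the form stated in~\cite[Theorem 1]{aire}, the extension expands a neuron in the arguments of the preceding layer and bounds the coefficients of that expansion. Those arguments are nonlinear in $x$. After they are expanded too, infinitely many terms fall on each harmonic and may cancel. The power spectrum of two hidden layers has also been estimated under a Gaussian approximation~\cite{masks}. We know of no earlier result that determines the size of the individual amplitudes of a finite deep network.

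Write $\gamma_\bk$ for the Fourier coefficients of $F$, so that
\begin{equation}\label{e-series}
f(x)=d+\sum_{\bk\in\Z^n}\gamma_\bk\,e^{\ii\ip{\bk}{\omega x+\varphi}} .
\end{equation}
Each pair $\pm\bk\neq0$ contributes a sinusoid of amplitude $2|\gamma_\bk|$. Our main result (Theorem~\ref{t-main}) says that, for a typical network with $L\ge2$ and for $q=|\bk|\to\infty$,
\begin{equation}\label{e-law}
|\gamma_\bk|=\frac{q!}{|k_1|!\cdots|k_n|!}\cdot
\frac{\max_{v\in K}|v_1|^{|k_1|}\cdots|v_n|^{|k_n|}}{\big(2\log_{L-1}(q/\log q)+O(1)\big)^{q}},
\end{equation}
where $K$ is the convex hull of the rows of $W^1$ and their negatives. More precisely, we obtain the following.
\begin{itemize}
\item An explicit upper bound for every amplitude of every network. It gives the upper half of \eqref{e-law}, uniformly in the widths (Sec.~\ref{s-upper}).
\item The matching lower bound (Sec.~\ref{s-lower}). It holds in probability for all widths. When $L\ge3$ and $n_1\le\dots\le n_{L-1}$, it holds for almost every network and all large $\bk$ at once.
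\item The number of sinusoids needed to approximate $f$ to high accuracy, with its leading constant (Sec.~\ref{s-count}).
\item The decay rate of the Fourier coefficients of a periodic network, in which infinitely many $\bk$ share one frequency (Sec.~\ref{s-periodic}).
\end{itemize}

\section{Deep sinusoidal neurons}

We recall the Jacobi--Anger identity, which underlies \eqref{e-novello}, together with an estimate for its coefficients. For $v\in\C^N$, $u\in\R^N$ and $s\ge0$,
\begin{equation}\label{e-ja}
e^{\ii\ip{v}{\sin u}}=\sum_{\bm\in\Z^N}J_\bm(v)e^{\ii\ip{\bm}{u}},
\qquad
\sum_{\bm\in\Z^N}|J_\bm(v)|\,e^{s|\bm|}\le\exp(|v|e^s).
\end{equation}
Both formulas factor over the coordinates. For $N=1$, the inequality follows from the series $J_m(v)=\sum(-1)^{r'}(v/2)^{r+r'}/(r!\,r'!)$, taken over $r,r'\ge0$ with $r-r'=m$, because $|m|\le r+r'$.

Applying \eqref{e-ja} from the last layer to the first gives the harmonic sum of a deep neuron.

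\begin{theorem}\label{t-expansion}
Let $\bk^L=e_i$ be the $i$th standard basis vector. Then
\[
\sin(u^L_i)=\sum_{\bk^0,\dots,\bk^{L-1}}\ \prod_{l=1}^LJ_{\bk^{l-1}}\big((W^l)^\top\bk^l\big)\,
\sin\Big(\ip{\bk^0}{\theta}+\sum_{l=1}^L\ip{\bk^l}{b^l}\Big),
\]
where $\bk^l$ ranges over $\Z^{n_l}$. The coefficients are absolutely summable.
\end{theorem}

\begin{proof}
We have $\ip{\bk^l}{u^l}=\ip{(W^l)^\top\bk^l}{\sin u^{l-1}}+\ip{\bk^l}{b^l}$. Expand $e^{\ii\ip{\bk^l}{u^l}}$ by \eqref{e-ja} for $l=L,\dots,1$, and take imaginary parts. For absolute convergence, sum the moduli over $\bk^0$, then over $\bk^1$, and so on. By induction and \eqref{e-ja}, the sum of the product of the first $l$ factors is at most $e^{s_l|\bk^l|}$ for some finite $s_l\ge0$.
\end{proof}

We do not regard Theorem~\ref{t-expansion} as new: it iterates the identity of~\cite{novello,tuner}, and for width one it is the cascade formula of FM sound synthesis~\cite{fm}. It shows the difficulty, since $\gamma_\bk$ collects an infinite oscillating series over $\bk^1,\dots,\bk^{L-1}$.

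To state the size of this series, write $\bk!=\prod_j|k_j|!$ and $v^{[\bk]}=\prod_j|v_j|^{|k_j|}$, with $0^0=1$. Define
\[
K=\{(W^1)^\top y:|y|\le1\},\qquad
\mu_\bk=\frac{|\bk|!}{\bk!}\max_{v\in K}v^{[\bk]},\qquad
\lambda(q)=\log_{L-1}\Big(\frac{q}{\log q}\Big).
\]
For large $|\bk|$, define the \textit{remainder} $\rho_\bk=(\mu_\bk/|\gamma_\bk|)^{1/|\bk|}-2\lambda(|\bk|)$, with $\rho_\bk=+\infty$ if $\gamma_\bk=0$. It is the $O(1)$ term of \eqref{e-law}. Finally, let $A\ge1$ bound the $\ell^1$ norms of the rows of $W^2,\dots,W^L$.

\begin{theorem}\label{t-main}
Let $L\ge2$.
\begin{enumerate}
\item[(a)] Every network satisfies $\rho_\bk\ge-2\log(8A)-1$ for $|\bk|\ge q_0$, where $q_0$ depends only on $L$, $A$ and $|c|$.
\item[(b)] If the parameters $(W^1,\dots,W^L,b^1,\dots,b^L,c)$ are random with a joint density, then
\[
\lim_{C\to\infty}\ \limsup_{|\bk|\to\infty}\ \PP\big(|\rho_\bk|>C\big)=0 .
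\]
\item[(c)] If $L\ge3$ and $n_1\le\dots\le n_{L-1}$, then for Lebesgue almost every choice of these parameters,
\[
\limsup_{|\bk|\to\infty}|\rho_\bk|<\infty .
\]
\end{enumerate}
\end{theorem}

We make some comments before the proof. The theorem separates the roles of the parameters. The depth selects the iterated logarithm, and the first hidden matrix determines $\mu_\bk$. All other weights and all biases affect only the bounded remainder. In particular, in case (c), two harmonics of the same order $q$ satisfy $|\gamma_\bk|/|\gamma_{\bk'}|=(\mu_\bk/\mu_{\bk'})e^{o(q)}$. On the exponential scale, $W^1$ alone sorts them.

The signs in $W^1$ matter, whereas they do not affect $|J_\bk(a)|$ in \eqref{e-novello}. If the rows of $W^1$ are $(2,1)$ and $(1,2)$, then $\max_K|v_1v_2|=9/4$. If they are $(2,1)$ and $(1,-2)$, the maximum is $2$. Thus one sign changes $\mu_{(r,r)}$ by the factor $(9/8)^r$, and an exponential gap persists for nearby matrices. Hence no estimate that uses only the absolute values of the weights can give \eqref{e-law}.

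Some exceptional parameters are unavoidable in (b) and (c). For example, if all biases vanish then $F(\theta+(\pi,\dots,\pi))=-F(\theta)$, so $\gamma_\bk=0$ whenever $|\bk|$ is even. We do not know whether (c) also holds for $L=2$ or for narrowing widths. The theorem is asymptotic, and we have not tried to make its thresholds small.

Iterated logarithms are classical in the study of entire functions of fast growth~\cite{sato}, where they appear in $\limsup$ formulas for Taylor coefficients. The quantity $\log(q/\log q)$ is familiar from the asymptotics of the Bell numbers~\cite[Ch.~6]{debruijn}. Our upper bound is in that tradition. The new parts are the factor $\mu_\bk$ and the lower bound for each individual coefficient.

\subsection{An upper bound at every depth}\label{s-upper}

Let $\Phi$ be a continuous linear functional on $C(\T^n)$. The main example is the $\bk$th Fourier coefficient. For $\bm\in\Z^{n_l}$ and $v\in\C^{n_l}$, put
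\[
X_l(\bm)=\Phi\big(e^{\ii\ip{\bm}{u^l}}\big),\qquad Y_l(v)=\Phi\big(e^{\ii\ip{v}{\sin u^l}}\big).
\]
Each $Y_l$ is entire. By \eqref{e-ja} and \eqref{e-layers},
\begin{equation}\label{e-recursion}
Y_l(v)=\sum_\bm J_\bm(v)X_l(\bm),\qquad
X_{l+1}(\bm)=e^{\ii\ip{\bm}{b^{l+1}}}\,Y_l\big((W^{l+1})^\top\bm\big),
\end{equation}
and
\begin{equation}\label{e-output}
\Phi(F)=\frac1{2\ii}\sum_ic_i\big(X_L(e_i)-X_L(-e_i)\big).
\end{equation}
Given $t>0$, define $t_1=t$ and $t_{l+1}=Ae^{t_l}$.

\begin{lemma}\label{l-upper}
Suppose that $|X_1(\bm)|\le Qe^{t|\bm|}$ for all $\bm$. Then $|Y_l(v)|\le Q\exp(|v|e^{t_l})$ for $1\le l<L$ and all $v\in\C^{n_l}$, and $|\Phi(F)|\le|c|\,Qe^{t_L}$.
\end{lemma}

\begin{proof}
If $|X_l(\bm)|\le Qe^{t_l|\bm|}$ for all $\bm$, then \eqref{e-ja} and \eqref{e-recursion} give the bound on $Y_l$. Since $|(W^{l+1})^\top\bm|\le A|\bm|$, it follows that $|X_{l+1}(\bm)|\le Qe^{t_{l+1}|\bm|}$. Conclude by induction and \eqref{e-output}.
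\end{proof}

\begin{theorem}\label{t-upper}
For every network with $L\ge1$, every $\bk\ne0$ and every $t>0$,
\[
|\gamma_\bk|\le|c|\,\mu_\bk\,(2t)^{-|\bk|}\,e^{t_L}.
\]
\end{theorem}

\begin{proof}
Let $\Phi$ be the $\bk$th Fourier coefficient, so that $Y_0=J_\bk$, and let $q=|\bk|$. For real $x$ we have $|J_r(x)|\le(|x|/2)^{|r|}/|r|!$; see~\cite[\S3.31]{watson}. Since $(W^1)^\top\bm\in|\bm|K$,
\begin{equation}\label{e-first-upper}
|X_1(\bm)|=\big|J_\bk\big((W^1)^\top\bm\big)\big|\le\frac{\mu_\bk|\bm|^q}{2^q\,q!}\le\mu_\bk(2t)^{-q}e^{t|\bm|}.
\end{equation}
Now apply Lemma~\ref{l-upper}.
\end{proof}

For a neuron of depth one, the choice $t=|\bk|$ recovers the bound of~\cite[Theorem 2]{novello} up to a factor $O(\sqrt{|\bk|})$.

From now on $L\ge2$ and $q$ is large. We fix the notation
\begin{equation}\label{e-notation}
\lambda=\lambda(q),\qquad t=\lambda-\log(8A),\qquad D=q/\lambda,\qquad
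\lambda_1=\lambda,\quad\lambda_{l+1}=e^{\lambda_l}.
\end{equation}
Thus $\lambda\le\log q$ and $\lambda_L=q/\log q\le D$. If $t_l\le\lambda_l-\log(8A)$, then $t_{l+1}\le\lambda_{l+1}/8\le\lambda_{l+1}-\log(8A)$, provided $q$ is large in terms of $L$ and $A$. By induction,
\begin{equation}\label{e-tl}
e^{t_l}\le t_{l+1}\le\lambda_{l+1}/8\qquad(1\le l<L).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t-main}(a)]
Let $q=|\bk|$ and assume $\gamma_\bk\ne0$. For large $q$, \eqref{e-tl} gives $|c|e^{t_L}\le e^{q/(2\log q)}$. By Theorem~\ref{t-upper} and $t\le\log q$,
\[
(\mu_\bk/|\gamma_\bk|)^{1/q}\ge2t\,e^{-1/(2\log q)}\ge2t-1 .\qedhere
\]
\end{proof}

\section{Lower bounds for networks with several hidden layers}\label{s-lower}

Our goal is the inequality $|\gamma_\bk|\ge\mu_\bk(2\lambda)^{-q}e^{-O(D)}$, which is equivalent to an upper bound on $\rho_\bk$. We first find one vector $\bm$ for which \eqref{e-first-upper} is nearly an equality. We then carry this large value through the network: a large value of $X_l$ forces $Y_l$ to be large somewhere in a complex polydisc, and hence at one of the real points where the next layer evaluates it.

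Implied constants may depend on the architecture and on the weights that are held fixed. They do not depend on $q$, $\bk$, $\Phi$, or on the random quantities introduced below.

\subsection{The first hidden layer}

\begin{lemma}\label{l-first}
For almost every $W=W^1$, the following hold for all large $q$.
\begin{enumerate}
\item[(i)] If $\bm\in\Z^{n_1}$, $0<|\bm|\le D$, $x=W^\top\bm$ and $|\bk|\le2q$, then
\[
|J_\bk(x)|\ge\frac{x^{[\bk]}}{2^{|\bk|}\,\bk!}\,e^{-O(D)}.
\]
\item[(ii)] If $|\bk|=q$, then some $\bm\in\Z^{n_1}$ with $|\bm|\le D$ satisfies
\[
|J_\bk(W^\top\bm)|\ge\mu_\bk(2\lambda)^{-q}e^{q-O(D)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use the following classical facts~\cite[Ch.~XV]{watson}. For each integer $r\ge0$, the positive zeros $z_1<z_2<\cdots$ of $J_r$ satisfy $z_{s+1}-z_s>1$, and
\[
J_r(\xi)=\frac{(\xi/2)^r}{r!}\prod_{s\ge1}\Big(1-\frac{\xi^2}{z_s^2}\Big).
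\]
Let $\xi\ge0$, $\bar\xi=1+\xi$ and $\delta=\min(1,\min_s|\xi-z_s|)$. The factors with $z_s>2\bar\xi$ have product at least $\exp(-2\xi^2\sum_{z_s>2\bar\xi}z_s^{-2})\ge e^{-2\bar\xi}$. Every other factor has modulus at least $|\xi-z_s|/(2\bar\xi)$. If there are $h+1$ of these, their distances $|\xi-z_s|$, in increasing order, are at least $\delta,\frac12,\frac22,\dots,\frac h2$. Their product therefore has modulus at least
\[
\frac{\delta}{2\bar\xi}\cdot\frac{h!}{(4\bar\xi)^h}\ge\delta e^{-5\bar\xi}.
\]
Consequently
\begin{equation}\label{e-bessel-lower}
|J_r(\xi)|\ge\frac{(\xi/2)^r}{r!}\,\delta\,e^{-7(1+\xi)}.
\end{equation}

Now draw $W$ uniformly from a cube centered at the origin. For $\bm\ne0$, each coordinate of $W^\top\bm$ has a density bounded independently of $\bm$. For a positive integer $p$, consider the event that some coordinate of $W^\top\bm$, with $0<|\bm|\le p$, lies within $p^{-n_1-4}$ of a real zero of some $J_r$ with $0\le r\le p$. There are $O(p^{n_1+1})$ pairs $(\bm,r)$, and $O(p)$ relevant zeros for each. So the event has probability $O(p^{-2})$. By the Borel--Cantelli lemma, almost every $W$ in the cube avoids it for all large $p$, and the cube is arbitrary.

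Take $p=\lceil2q\rceil$ and apply \eqref{e-bessel-lower} with $\xi=|x_j|=O(D)$ and $r=|k_j|$. Since $\log(1/\delta)=O(\log q)=O(D)$, multiplying over $j$ proves (i).

(ii) We may assume that the first row $a$ of $W$ has no zero entry. Let $v=W^\top y$, with $|y|\le1$, maximize $v^{[\bk]}$ on $K$. Round the coordinates of $(D-n)y$ toward zero to get $\bm_0\in\Z^{n_1}$, and consider the vectors $\bm_0+he_1$ for $h=0,\dots,n$. For each $j$, at most one of them gives a $j$th coordinate of $W^\top(\bm_0+he_1)$ smaller than $|a_j|/2$ in modulus. So one of them, call it $\bm$, satisfies
\[
0<|\bm|\le D,\qquad|x_j|\ge|a_j|/2,\qquad|x_j-Dv_j|\le C\qquad(1\le j\le n),
\]
where $x=W^\top\bm$ and $C\ge1$ depends only on $W$.

Let $I=\{j:|v_j|<D^{-1/2}\}$. Since $a\in K$,
\[
e^{-O(q)}\le a^{[\bk]}\le v^{[\bk]}\le e^{O(q)}D^{-\frac12\sum_{j\in I}|k_j|}.
\]
Hence $\sum_{j\in I}|k_j|=O(q/\log q)=O(D)$. For $j\notin I$ we have $|x_j|\ge\sqrt D/2$. Therefore
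\[
\frac{D^qv^{[\bk]}}{x^{[\bk]}}\le\exp\Big(\sum_j\frac{C|k_j|}{|x_j|}\Big)\le e^{O(D)+O(q/\sqrt D)}=e^{O(D)}.
\]
By (i), $|J_\bk(x)|\ge\mu_\bk D^qe^{-O(D)}/(2^qq!)$. Stirling's formula gives $D^q/q!=\lambda^{-q}e^{q-O(\log q)}$, which proves (ii).
\end{proof}

\subsection{Sampling analytic functions}

We need two estimates for small values. First, if $z$ is uniform on the unit circle, $\alpha,\beta,\beta'\in\C$ and $0<\varepsilon<1$, then
\begin{equation}\label{e-circle}
\PP\big(|\alpha z+\beta+\beta'z^{-1}|<\varepsilon^2|\alpha|\big)\le\varepsilon .
\end{equation}
Indeed, for $\alpha\ne0$ the modulus equals $|\alpha||z-z_1||z-z_2|$ for some $z_1,z_2\in\C$. Each event $|z-z_s|<\varepsilon$ has probability at most $\arcsin(\varepsilon)/\pi\le\varepsilon/2$.

The second estimate adapts the classical proof of the minimum modulus theorem~\cite[Lecture 11]{levin} to a randomly dilated grid. Its purpose is that a very small failure probability costs little when the grid is large or the function is controlled on a large disc.

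\begin{lemma}\label{l-sampling}
Let $\psi$ be entire on $\C^N$, with $|\psi(z)|\le1$ for $\|z\|_\infty\le H$, where $H\ge25$. Suppose that $|\psi(z^0)|\ge e^{-\Delta}$ at some point with $\|z^0\|_\infty\le1$. Let $M\ge1$ be an integer, let $0<\varepsilon<1$, and let $\tau_1,\dots,\tau_N$ be independent and uniform on $[\frac12,1]$. With probability at least $1-N\varepsilon$, some $\mathbf j\in\{1,\dots,M\}^N$ satisfies
\[
\Big|\psi\Big(\frac{\tau_1j_1}M,\dots,\frac{\tau_Nj_N}M\Big)\Big|\ge e^{-\kappa^N\Delta},
\qquad\kappa=C_0\Big(1+\frac{\log(1/\varepsilon)}{M\log H}\Big),
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
It suffices to treat $N=1$. The general case follows by replacing the coordinates of $z^0$ with grid points one at a time, conditioning on the $\tau_i$ already used.

Let $\zeta_1,\dots,\zeta_Z$ be the zeros of $\psi$ in the disc $|z-z^0|<4$, with multiplicity. Jensen's formula on the concentric disc of radius $H-1\ge4\sqrt H$ gives $Z\le2\Delta/\log H$. Divide $\psi$ by the Blaschke product
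\[
\prod_{s=1}^Z\frac{4(z-\zeta_s)}{16-\overline{(\zeta_s-z^0)}(z-z^0)} .
\]
In $|z-z^0|<4$ the quotient has no zeros and has modulus at most $1$. At $z^0$ its modulus is at least $e^{-\Delta}$. By Harnack's inequality, its modulus is at least $e^{-3\Delta}$ for $|z-z^0|\le2$. With $\xi_s=\operatorname{Re}\zeta_s$, we get
\begin{equation}\label{e-minmod}
\log|\psi(x)|\ge-3\Delta+\sum_{s=1}^Z\log\frac{|x-\xi_s|}{6}\qquad(0\le x\le1).
\end{equation}
If $Z=0$ we are done, so let $Z\ge1$.

Put $x_j=\tau_1j/M$ and $\delta_s=\min_j|x_j-\xi_s|$. The $x_j$ are at least $1/(2M)$ apart, so
\[
\prod_{j=1}^M|x_j-\xi_s|\ge\delta_s\frac{(M-1)!}{(4M)^{M-1}}\ge\delta_s(4e)^{-M}.
\]
For every real $\xi$ we have $\EE|\tau_1-\xi|^{-1/2}\le4$. Hence $\EE\,\delta_s^{-1/2}\le\sum_j4\sqrt{M/j}\le8M$. The arithmetic--geometric mean inequality gives $\EE\prod_s\delta_s^{-1/(2Z)}\le8M$. By Markov's inequality, with probability at least $1-\varepsilon$,
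\[
\sum_s\log\delta_s\ge-2Z\log(8M/\varepsilon).
\]
On this event, averaging \eqref{e-minmod} over $x_1,\dots,x_M$ yields
\[
\max_j\log|\psi(x_j)|\ge-3\Delta-Z\log(24e)-\frac{2Z}M\log\frac{8M}\varepsilon\ge-\kappa\Delta .\qedhere
\]
\end{proof}

\subsection{Crossing the hidden layers}

Fix $W^1$, a vector $c$ with $c_1\ne0$, and matrices $V^2,\dots,V^L$ of the same sizes as $W^2,\dots,W^L$. Assume that all minors of each $V^l$, including its entries, are nonzero. These conditions hold almost everywhere. Let $A\ge1$ bound the $\ell^1$ norms of the rows of the $V^l$.

We use two auxiliary random networks. In both, the biases are uniform on $[0,2\pi]$, the \textit{factors} are uniform on $[\frac12,1]$, and all these variables are independent.
\begin{itemize}
\item \textit{Model I.} For $2\le l\le L$, obtain $W^l$ by multiplying each entry of the first row of $V^l$ by its own factor. Let $\varepsilon\in(0,1)$ be fixed; constants may depend on it.
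\item \textit{Model II}, for $L\ge3$ and $n_1\le\dots\le n_{L-1}$. Obtain $W^L$ as in Model I. For $2\le l<L$, obtain $W^l$ by multiplying each of the first $n_{l-1}$ rows of $V^l$ by its own factor. Let $\varepsilon=q^{-n-1}$.
\end{itemize}
For a fixed $\Phi$, the numbers $|X_1(\bm)|$ are not random, by \eqref{e-recursion}.

\begin{proposition}\label{p-crossing}
In either model there is a constant $C$ such that the following holds for all large $q$, uniformly in $\Phi$, $U>0$ and $\Delta\ge D$. Suppose that
\begin{align}
|X_1(\bm)|&\le Ue^{\Delta+t|\bm|}&&\text{for all }\bm,\label{e-hyp1}\\
|X_1(\bm)|&\ge Ue^{q-\Delta}&&\text{for some }\bm\text{ with }|\bm|\le D.\label{e-hyp2}
\end{align}
Then $Ue^{-C\Delta}\le|\Phi(F)|\le Ue^{C\Delta}$ with probability at least $1-2(n_1+\dots+n_L)\varepsilon$.
\end{proposition}

\begin{proof}
The upper bound follows from Lemma~\ref{l-upper}, since $t_L\le\lambda_L\le\Delta$. For the lower bound, define
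\[
R_1=D,\qquad R_l=D/\lambda_l\quad(2\le l<L),\qquad R_L=1 .
\]
Since $\lambda_{L-1}\sim\log q$ and $\lambda_L=q/\log q$, for large $q$ and $1\le l<L$ we have
\begin{equation}\label{e-radii}
\log q\le R_l\le2\lambda_{l+1}R_{l+1}\le2D.
\end{equation}
We construct $\bm^l\in\Z^{n_l}$, depending only on $W^2,\dots,W^l$ and $b^1,\dots,b^{l-1}$, such that
\begin{equation}\label{e-induction}
|\bm^l|=O(R_l),\qquad|X_l(\bm^l)|\ge U\exp\big(\lambda_l|\bm^l|-O(\Delta)\big).
\end{equation}
For $l=1$ this follows from \eqref{e-hyp2}, because $\lambda D=q$. Assume \eqref{e-induction} for some $l<L$, condition on the variables just listed, and write $\bm=\bm^l$ and $N=n_l$. We construct $\bm^{l+1}$ in two steps, each failing with probability at most $N\varepsilon$.

\smallskip
\textit{Step 1: $Y_l$ is large on a polydisc.} Let $T_r$ be the Chebyshev polynomials, and put
\[
P=\Phi\Big(\prod_jT_{|m_j|}(\sin u^l_j)\Big)=\Phi\Big(\prod_j\cos\big(m_j(u^l_j-\tfrac\pi2)\big)\Big).
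\]
The variables $z_j=e^{\ii m_jb_j^l}$ with $m_j\ne0$ are independent and uniform on the circle. The number $P$ is a Laurent polynomial in them with exponents $\pm1$. Its coefficient of $\prod z_j$ has modulus at least $2^{-N}|X_l(\bm)|$. Applying \eqref{e-circle} to one variable at a time, we find that with probability at least $1-N\varepsilon$,
\begin{equation}\label{e-P}
|P|\ge(\varepsilon^2/2)^N|X_l(\bm)|\ge U\exp\big(\lambda_l|\bm|-O(\Delta)\big).
\end{equation}
Here we used $\log(1/\varepsilon)=O(D)$.

Let $\sigma>0$ be a constant, chosen in Step 2, and let $S$ be the maximum of $|Y_l(v)|$ over complex $v$ with $\|v\|_\infty\le\sigma R_{l+1}$. For a multi-index $r$ with $0\le r_j\le|m_j|$, Cauchy's inequality and \eqref{e-radii} give
\[
\Big|\Phi\Big(\prod_j(\sin u_j^l)^{r_j}\Big)\Big|=|\partial^rY_l(0)|
\le\Big(\frac{|\bm|}{\sigma R_{l+1}}\Big)^{|r|}S\le(C'\lambda_{l+1})^{|\bm|}S
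\]
for a constant $C'\ge1$. The moduli of the coefficients of $T_h$ sum to at most $3^h$, by the recurrence $T_{h+1}=2xT_h-T_{h-1}$. Hence
\[
|P|\le(3C'\lambda_{l+1})^{|\bm|}S\le\exp\big(\lambda_l|\bm|+O(D)\big)S.
\]
Comparison with \eqref{e-P} gives $S\ge Ue^{-O(\Delta)}$.

\smallskip
\textit{Step 2: the next layer samples a large value.} Condition also on $b^l$, so that $Y_l$ is fixed. Let $\tau_1,\dots,\tau_N$ be the factors in $W^{l+1}$, and put $R=\lceil R_{l+1}\rceil$. There are two cases.
\begin{itemize}
\item If entries are rescaled, let $\Gamma$ be the diagonal matrix formed from the first row of $V^{l+1}$, and let $M=1$.
\item If rows are rescaled, let $\Gamma$ be the matrix whose columns are the first $N$ rows of $V^{l+1}$, and let $M=R$.
\end{itemize}
In both cases $\Gamma$ is invertible and not random. Choose $\sigma$ so that $\|v\|_\infty\le\sigma$ implies $\|\Gamma^{-1}v\|_\infty\le1$. Then the function $\psi(z)=Y_l(R\,\Gamma z)$ has modulus at least $S$ somewhere in the unit polydisc.

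Take $H=25$, except that we take $H=\sqrt q$ when $l=L-1$ in Model II. By Lemma~\ref{l-upper}, for $\|z\|_\infty\le H$,
\[
|\psi(z)|\le U\exp\big(\Delta+O(HR_{l+1}e^{t_l})\big)\le Ue^{O(\Delta)}.
\]
For $H=25$, the last inequality follows from \eqref{e-tl} and \eqref{e-radii}. In the exceptional case $l\ge2$, so \eqref{e-tl} gives $e^{t_l}\le e^{\lambda_{L-1}/8}\le q^{1/8}$. Then $HR_Le^{t_l}\le q^{5/8}\le D$.

The ratio $\log(1/\varepsilon)/(M\log H)$ is bounded in every case. Indeed, in Model I the number $\varepsilon$ is fixed, and in Model II either $M\ge\log q$ or $H=\sqrt q$. Apply Lemma~\ref{l-sampling} to $\psi$ divided by its upper bound. With probability at least $1-N\varepsilon$, there is $\mathbf j\in\{1,\dots,M\}^N$ such that
\[
|Y_l(v)|\ge Ue^{-O(\Delta)}\quad\text{at}\quad v=R\,\Gamma\,(\tau_1j_1/M,\dots,\tau_Nj_N/M)^\top .
\]
This point equals $(W^{l+1})^\top\bm^{l+1}$, where $\bm^{l+1}=Re_1$ in the first case and $\bm^{l+1}=(\mathbf j,0,\dots,0)$ in the second. In both cases $|\bm^{l+1}|=O(R_{l+1})$, so $\lambda_{l+1}|\bm^{l+1}|=O(D)$. By \eqref{e-recursion}, we obtain \eqref{e-induction} for $l+1$.

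\smallskip
The construction ends with $\bm^L=e_1$. By \eqref{e-output}, $\Phi(F)=\alpha z+\beta+\beta'z^{-1}$ with $z=e^{\ii b_1^L}$, where the coefficients do not depend on $b_1^L$ and $|\alpha|=|c_1X_L(e_1)|/2$. A final application of \eqref{e-circle} gives $|\Phi(F)|\ge Ue^{-O(\Delta)}$. The total failure probability is at most $2(n_1+\dots+n_{L-1})\varepsilon+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}(b) and (c)]
Let $\Phi$ be the $\bk$th Fourier coefficient, $q=|\bk|$ and $U=\mu_\bk(2\lambda)^{-q}$. Since $(\lambda/t)^q=e^{O(D)}$, inequality \eqref{e-first-upper} gives \eqref{e-hyp1} with $\Delta=O(D)$. For almost every $W^1$, we have $U>0$ and Lemma~\ref{l-first}(ii) gives \eqref{e-hyp2} with $\Delta=O(D)$. By Proposition~\ref{p-crossing}, outside an event of probability at most $2(n_1+\dots+n_L)\varepsilon$,
\begin{equation}\label{e-rho}
\rho_\bk\le2\lambda\big(e^{O(D/q)}-1\big)=O(1).
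\end{equation}

To remove the auxiliary models, draw the entries of $W^1,c,V^2,\dots,V^L$ as independent standard Gaussians, and then draw the factors and biases. Let $\PP_*$ be the resulting law of the network parameters, with biases read modulo $2\pi$. Given the factors, the weights have a nondegenerate Gaussian law. So in either model $\PP_*$ has the same null sets as Lebesgue measure.

For (c), use Model II and condition on the Gaussians. There are $O(q^{n-1})$ vectors of order $q$, and \eqref{e-rho} fails for each with probability $O(q^{-n-1})$. By the Borel--Cantelli lemma, $\limsup\rho_\bk<\infty$ almost surely. This therefore holds $\PP_*$-almost surely, hence Lebesgue almost everywhere. Part (a) bounds $\rho_\bk$ from below.

For (b), use Model I. Suppose that (b) fails for a law $\PP$ with a density. In view of (a), there are vectors $\bk_r$ with $|\bk_r|\to\infty$ such that the events $E_r=\{\rho_{\bk_r}>r\}$ satisfy $\inf_r\PP(E_r)>0$. Since $\varepsilon$ is arbitrary in \eqref{e-rho}, the conditional probability of $E_r$ given the Gaussians tends to $0$ almost surely. Thus $\PP_*(E_r)\to0$ by dominated convergence. As $\PP$ is absolutely continuous with respect to $\PP_*$, also $\PP(E_r)\to0$, a contradiction.
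\end{proof}

\section{Applications}\label{s-applications}

\subsection{Counting the harmonics}\label{s-count}

In~\cite{novello}, the compactness of sinusoidal networks is explained by counting the terms of a truncated expansion. With a lower bound on the amplitudes, we can determine how many terms are necessary. Let $\mathcal N(\delta)$ be the least number of sinusoids whose sum, plus a constant, is uniformly within $\delta$ of $f$ on $\R$. Their amplitudes, frequencies and phases are unrestricted.

\begin{theorem}\label{t-count}
Let $L\ge2$, and let $\omega_1,\dots,\omega_n$ be linearly independent over $\mathbb Q$. As $\delta\to0$,
\[
\mathcal N(\delta)=\big(1+o(1)\big)\,\frac{2^{n-1}}{n!}\left(\frac{\log(1/\delta)}{\log_{L+1}(1/\delta)}\right)^n .
\]
The upper estimate holds for every network. The lower estimate holds in probability in the setting of Theorem~\ref{t-main}(b), and almost everywhere in the setting of Theorem~\ref{t-main}(c).
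\end{theorem}

\begin{proof}
Put $B=\log(1/\delta)/\log_{L+1}(1/\delta)$, so that $B\log_LB\sim\log(1/\delta)$, and fix $0<\eta<1$. The number of pairs $\pm\bk$ with $0<|\bk|\le r$ is asymptotic to $2^{n-1}r^n/n!$. Also $\log\lambda(q)=\log_Lq+o(1)$.

The multinomial theorem gives $\mu_\bk\le\max_{v\in K}|v|^q$, where $q=|\bk|$. By Theorem~\ref{t-main}(a), $|\gamma_\bk|\le\exp(-q\log_Lq+O(q))$. Hence $\sum_{|\bk|>(1+\eta)B}|\gamma_\bk|\le\delta$ for small $\delta$, and truncating \eqref{e-series} at order $(1+\eta)B$ gives an admissible sum.

For the lower estimate, note that the frequencies $\ip{\bk}{\omega}$ are distinct. Let $\bk\neq0$, and suppose that a finite sum of sinusoids $g$ omits the frequencies $\pm\ip{\bk}{\omega}$. Then the mean value of $(f-g)e^{-\ii\ip{\bk}{\omega}x}$ over $\R$ has modulus $|\gamma_\bk|$. So every pair $\pm\bk$ with $|\gamma_\bk|>\delta$ needs its own sinusoid.

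Almost surely $W^1$ has no zero entry, and then $\mu_\bk\ge e^{-O(q)}$. If $q$ exceeds a fixed threshold, $q\le(1-\eta)B$ and $\rho_\bk\le\lambda(q)$, then for small $\delta$,
\[
|\gamma_\bk|\ge\mu_\bk\big(3\lambda(q)\big)^{-q}\ge\exp\big(-(1-\eta)B(\log_LB+O(1))\big)>\delta .
\]
Among the vectors with $|\bk|\le(1-\eta)B$, the proportion that violate these conditions tends to zero. This holds almost everywhere in case (c). In case (b) it holds in expectation, hence in probability. Letting $\eta\to0$ completes the proof.
\end{proof}

Thus truncation by the order $|\bk|$ is asymptotically optimal among all sums of sinusoids. The leading term of the count depends only on the depth and the number of input neurons.

\subsection{Fourier coefficients of periodic networks}\label{s-periodic}

Integer input frequencies make $f$ periodic~\cite{novello,paz}. For $n\ge2$, its Fourier coefficient $\hat f(\nu)=\frac1{2\pi}\int_0^{2\pi}f(x)e^{-\ii\nu x}dx$ collects the infinitely many terms of \eqref{e-series} with $\ip{\bk}{\omega}=\nu$. Proposition~\ref{p-crossing} controls this further cancellation as well.

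\begin{theorem}\label{t-periodic}
Let $L\ge2$. Let $\omega_1,\dots,\omega_n$ be integers with greatest common divisor $1$, with $\Omega=\omega_1>0$ and $|\omega_j|<\Omega$ for $j\ge2$. Suppose that $\varphi$, $c$, the hidden weights and the hidden biases have a joint density. Then, as $\nu\to\infty$,
\[
|\hat f(\nu)|^{\Omega/\nu}\,\log_{L-1}\nu\ \longrightarrow\ \frac12\max_i|W^1_{i1}|\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
As in the proof of Theorem~\ref{t-main}(b), it suffices to work in Model I with independent uniform phases $\varphi_j$. We may assume that $W^1$ satisfies Lemma~\ref{l-first} and has no zero entry. Use the notation \eqref{e-notation} with $q=\nu/\Omega$, and put
\[
w=\max_i|W^1_{i1}|,\qquad U=\Big(\frac w{2\lambda}\Big)^q,\qquad\eta=\lambda^{-1/(2\Omega)}.
\]
Note that $D\le q\eta$. Let $\Phi(G)=\frac1{2\pi}\int_0^{2\pi}G(\omega x+\varphi)e^{-\ii\nu x}dx$. Then $\Phi(F)=\hat f(\nu)$ and $|X_1(\bm)|=|g_\bm(\varphi)|$, where
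\[
g_\bm(\varphi)=\frac1{2\pi}\int_0^{2\pi}\exp\Big(\ii\ip{(W^1)^\top\bm}{\sin(\omega x+\varphi)}-\ii\nu x\Big)dx
\]
is entire in $\varphi$.

Let $\varphi_1$ be real and $|\operatorname{Im}\varphi_j|\le100\pi$ for $j\ge2$. Move the path of integration to $\operatorname{Im}x=-y$, with $y>0$. Since $|\operatorname{Im}\sin z|\le\frac12e^{|\operatorname{Im}z|}$,
\[
|g_\bm(\varphi)|\le\exp\Big(-\nu y+|\bm|\big(\tfrac w2e^{\Omega y}+O(e^{(\Omega-1)y})\big)\Big).
\]
Choose $y$ so that $\frac w2e^{\Omega y}=(1-\eta)\lambda$. Then $e^{(\Omega-1)y}=O(\lambda\eta^2)$, while $\eta\to0$ and $\lambda\eta\to\infty$. So the coefficient of $|\bm|$ is at most $t$ for large $q$. Also $e^{-\nu y}=U(1-\eta)^{-q}$. Hence
\begin{equation}\label{e-periodic-upper}
|g_\bm(\varphi)|\le Ue^{O(q\eta)+t|\bm|},
\end{equation}
which gives \eqref{e-hyp1} with $\Delta=O(q\eta)$.

Next take $\bm=\lfloor D\rfloor e_i$, where $|W^1_{i1}|=w$. By \eqref{e-ja},
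\[
g_\bm(\varphi)=\sum_{\ip{\bk}{\omega}=\nu}J_\bk\big((W^1)^\top\bm\big)e^{\ii\ip{\bk}{\varphi}} .
\]
Since the $\omega_j$ have greatest common divisor $1$, this sum contains a vector $\bk$ with $0\le k_j<\Omega$ for $j\ge2$, and thus $k_1=q+O(1)$. By Lemma~\ref{l-first}(i) and Stirling's formula, its coefficient has modulus at least
\[
\frac{(\lfloor D\rfloor w/2)^{k_1}}{k_1!}e^{-O(D)}\ge Ue^{q-O(D)} .
\]
In the sum, $k_2,\dots,k_n$ determine $k_1$. So for each real $\varphi_1$ there are $\varphi_2,\dots,\varphi_n\in[0,2\pi]$ with $|g_\bm(\varphi)|\ge Ue^{q-O(D)}$.

For $n=1$ this is already \eqref{e-hyp2}. For $n\ge2$, \eqref{e-periodic-upper} bounds $|g_\bm|$ by $Ue^{q+O(q\eta)}$. Divide by this bound and apply Lemma~\ref{l-sampling} in the variables $\varphi_j/(4\pi)$, $j\ge2$, with $H=25$ and $M=1$. The sampled phases are uniform on $[2\pi,4\pi]$, a full period. We obtain \eqref{e-hyp2} with $\Delta=O(q\eta)$, with probability at least $1-n\varepsilon$.

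Now apply Proposition~\ref{p-crossing} conditionally on $\varphi$. With probability at least $1-2(n_0+\dots+n_L)\varepsilon$,
\[
|\hat f(\nu)|^{1/q}=\frac w{2\lambda}\,e^{O(\eta)} .
\]
Since $\varepsilon$ is arbitrary, $\eta\to0$ and $\lambda\sim\log_{L-1}\nu$, the theorem follows.
\end{proof}

Novello et al.~\cite{tuner} control the bandlimit of a network with one hidden layer by bounding its hidden weights. Theorem~\ref{t-periodic} identifies the weights that govern the far tail at any greater depth: they are the entries of $W^1$ attached to the highest input frequency.

\begin{thebibliography}{99}

\bibitem{aire} D.~Aldana, J.~P.~Lima, D.~Csillag, D.~Perazzo, H.~Feng, L.~Velho and T.~Novello, \emph{Adaptive training of INRs via pruning and densification}, arXiv:2510.23943, 2025.

\bibitem{cho} H.~Cho, J.~Yoo and K.~H.~Jin, \emph{Recurrent sinusoidal INRs for efficient high-fidelity representation}, arXiv:2607.21485, 2026.

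\bibitem{debruijn} N.~G.~de Bruijn, \emph{Asymptotic Methods in Analysis}, North-Holland, 1958.

\bibitem{levin} B.~Ya.~Levin, \emph{Lectures on Entire Functions}, American Mathematical Society, 1996.

\bibitem{novello} T.~Novello, \emph{Understanding sinusoidal neural networks}, arXiv:2212.01833, 2022.

\bibitem{tuner} T.~Novello, D.~Aldana, A.~Araujo and L.~Velho, \emph{Tuning the frequencies: robust training for sinusoidal neural networks}, CVPR, 2025; arXiv:2407.21121.

\bibitem{paz} H.~Paz, T.~Novello and L.~Velho, \emph{Implicit neural representation of tileable material textures}, arXiv:2402.02208, 2024.

\bibitem{sato} D.~Sato, \emph{On the rate of growth of entire functions of fast growth}, Bull. Amer. Math. Soc. \textbf{69} (1963), 411--414.

\bibitem{fm} B.~Schottstaedt, \emph{An introduction to FM}, documentation of the Snd sound editor, CCRMA, Stanford University.

\bibitem{siren} V.~Sitzmann, J.~Martel, A.~Bergman, D.~Lindell and G.~Wetzstein, \emph{Implicit neural representations with periodic activation functions}, NeurIPS, 2020.

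\bibitem{masks} \emph{Understanding and computing spatial frequency masks in SASNet}, arXiv:2612.25056, 2026, Appendix~A.

\bibitem{watson} G.~N.~Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.

\bibitem{yuce} G.~Y\"uce, G.~Ortiz-Jim\'enez, B.~Besbinar and P.~Frossard, \emph{A structured dictionary perspective on implicit neural representations}, CVPR, 2022.

\end{thebibliography}

\end{document}
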